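\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The sharp growth rate of the stepsize safeguard in the spectral PALM algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral PALM algorithm (sPALM) alternates the two Barzilai-Borwein stepsizes in each block of variables and truncates them at a fixed upper safeguard. On semi-algebraic problems satisfying the standard PALM assumptions, its bounded sequences are known to converge. We determine how far the safeguard can be relaxed. If it is replaced by a nondecreasing sequence $A_k$, the convergence theorem remains true if and only if $A_k=k^{o(1)}$. For any faster growth there is a polynomial problem with two blocks, seven variables and a quadratic coupling function on which, from an open set of starting points, sPALM never backtracks, stays bounded, and accumulates on a whole segment. We also find the threshold for a given Kurdyka-\L{}ojasiewicz exponent $\theta\in(1/2,1)$. If the short Barzilai-Borwein stepsizes are bounded, as they are for quadratic coupling, then $A_k=O(k^a)$ guarantees convergence of bounded sequences exactly when $a<2(1-\theta)/(2\theta-1)$. For arbitrary trial stepsizes $a<(1-\theta)/\theta$ suffices, and this bound is sharp for three blocks and $\theta>2/3$. The convergence results cover matrix and tensor-train Dictionary Learning; the counterexamples are not Dictionary Learning problems.
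\end{abstract}

\begin{keywords}
Alternating minimization, Proximal gradient algorithms, Spectral gradient method, Kurdyka-\L{}ojasiewicz exponent, Unbounded stepsizes, Dictionary Learning
\end{keywords}

\begin{AMS}
65K05, 90C26, 90C30.
\end{AMS}

\section{Introduction}
Many models in data analysis, Dictionary Learning (DL) among them, minimize a smooth coupling function plus one nonconvex or non-smooth term for each block of variables. The Proximal Alternating Linearized Minimization (PALM) algorithm \cite{BST} treats the blocks in turn by proximal gradient steps, with stepsizes dictated by Lipschitz constants. To take longer steps, Brandoni, Porcelli and Simoncini \cite{BPS} introduced spectral PALM (sPALM). In each block it alternates the long and the short Barzilai-Borwein stepsize \cite{BB}, called BB1 and BB2, projects the value onto an interval $[\alpha_{\min},\alpha_{\max}]$, and backtracks. They prove that bounded sPALM sequences on semi-algebraic problems have finite length and converge to a critical point \cite[Theorem 4.2]{BPS}.

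The safeguard $\alpha_{\max}$ is essential to that proof, whose sufficient decrease constant is proportional to $1/\alpha_{\max}$. In the experiments of \cite{BPS}, however, it is set to $10^{10}$. Moreover, for the singular block Hessians of DL, \cite[Proposition 5.1]{BPS} bounds BB2 from above without any safeguard, while it gives no upper bound for BB1. One may therefore hope that a bounded stepsize at every second iteration is enough, and that $\alpha_{\max}$ can be dropped or allowed to grow quickly.

The available theory does not decide this. For gradient descent on analytic functions, an Armijo condition yields convergence of bounded sequences with no upper bound on the stepsizes \cite{AMA}. For proximal and alternating methods, the analyses based on the Kurdyka-\L{}ojasiewicz (KL) inequality assume a sufficient decrease constant that is bounded away from zero \cite{ABRS,ABS,BST}. This hypothesis is kept in the variable metric framework of \cite{FGP}, which admits vanishing stepsizes, and in the recent extensions to nonmonotone line searches \cite{JW} and general block schedules \cite{Yang}. On the negative side, exact block minimization can cycle with three blocks \cite{Powell} and can fail to converge on smooth convex functions \cite{BP}. A circle of limit points for a variable-smoothing method is constructed in \cite{Tao}. These examples do not involve spectral stepsizes and do not locate a threshold for their growth.

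We replace $\alpha_{\max}$ by a nondecreasing sequence $A_k$ and show that the convergence theorem of \cite{BPS} survives if and only if $\log A_k=o(\log k)$ (Theorem~\ref{thm:iff}). Thus $A_k=\exp(\sqrt{\log (k+1)})$ is admissible, while $A_k=(k+1)^{0.001}$ is not. Behind this statement are two critical exponents. Suppose that the objective has KL exponent $\theta\in(1/2,1)$ and that $A_k=O(k^a)$. Bounded sequences converge if
\begin{equation}\label{eq:exponents}
a<a_1(\theta):=\frac{1-\theta}{\theta}\qquad\mbox{or}\qquad a<a_2(\theta):=\frac{2(1-\theta)}{2\theta-1},
\end{equation}
where the first condition applies to arbitrary trial stepsizes and the second to sPALM with bounded BB2 values. Our main construction shows that convergence fails at $a=a_2(\theta)$ for every $\theta\in(1/2,1)$. It uses the stepsize rule of \cite{BPS}, and the failure comes from the alternation itself: short and long sweeps combine into a nonsymmetric matrix, which makes the iterates spiral. A second construction, with three blocks and non-spectral stepsizes, shows failure at $a=a_1(\theta)$ for every $\theta\in(2/3,1)$.

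Section~\ref{sec:frame} describes the algorithm and the assumptions, and Section~\ref{sec:conv} proves convergence under (\ref{eq:exponents}). The two constructions are in Sections~\ref{sec:main} and~\ref{sec:three}. Section~\ref{sec:dl} gives the consequences for DL, and Section~\ref{sec:end} concludes.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\partial$ for the limiting subdifferential. A point $z$ is critical for $\Psi$ if $0\in\partial\Psi(z)$. The letters $c,C$ denote positive constants that do not depend on the iteration and may change from line to line. The relation $b\asymp b'$ means $cb'\le b\le Cb'$.

\section{The sPALM framework with growing safeguards}\label{sec:frame}
We consider
\begin{equation}\label{eq:pb}
\min_{z=(x_1,\dots,x_p)}\Psi(z):=H(z)+\sum_{i=1}^p f_i(x_i),\qquad x_i\in\R^{n_i},
\end{equation}
under the hypotheses used in \cite{BST,BPS}.

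\vskip 0.05in
{\sc Assumption A}
\begin{description}
\item(A1) Each $f_i$ is proper, lower semicontinuous and bounded below, and $\inf\Psi>-\infty$.
\item(A2) $H$ is differentiable and $\nabla H$ is Lipschitz continuous on bounded sets.
\item(A3) Each partial gradient $\nabla_iH$ is globally Lipschitz continuous in $x_i$. The constants met along the iterations are bounded by some $L>0$.
\end{description}
\vskip 0.05in

The iterates are $z_k=(x_{k,1},\dots,x_{k,p})$, and $z_k^i$ is the point obtained from $z_k$ by updating the first $i$ blocks. Thus $z_k^0=z_k$ and $z_k^p=z_{k+1}$. The method is Algorithm~\ref{alg}. When a subproblem has several solutions, any of them may be taken.

\begin{algorithm}[ht]
\caption{PALM with backtracking and safeguards $\{A_k\}$\label{alg}}
\begin{algorithmic}[1]
\STATE {\bf Input}: $z_0$ with $\Psi(z_0)<\infty$, $\rho,\delta\in(0,1)$, $0<\alpha_{\min}\le1\le A_0\le A_1\le\dots\le\infty$.
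\FOR{$k=0,1,\dots$ and, for each $k$, $i=1,\dots,p$}
\STATE Choose a finite trial stepsize $\alpha_{k,i}\in[\alpha_{\min},A_k]$.
\STATE For $\alpha=\alpha_{k,i},\rho\alpha_{k,i},\rho^2\alpha_{k,i},\dots$ compute
\begin{equation}\label{eq:prox}
x_{k+1,i}\in\argmin_x\Big\{f_i(x)+\langle\nabla_iH(z_k^{i-1}),x\rangle+\frac1{2\alpha}\|x-x_{k,i}\|^2\Big\}
\end{equation}
until
\begin{equation}\label{eq:armijo}
\Psi(z_k^i)\le\Psi(z_k^{i-1})-\frac{\delta}{2\alpha}\|x_{k+1,i}-x_{k,i}\|^2 .
\end{equation}
Denote the accepted value of $\alpha$ by $\bar\alpha_{k,i}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By {\em sPALM} we mean Algorithm~\ref{alg} with the following rule, taken from \cite[Algorithm~2]{BPS}. Let $\alpha_{0,i}=1$, $s_{k,i}=x_{k+1,i}-x_{k,i}$ and $g_{k,i}=\nabla_iH(z_k^i)-\nabla_iH(z_k^{i-1})$. If $\langle s_{k,i},g_{k,i}\rangle\le0$, then $\alpha_{k+1,i}=1$. Otherwise $\alpha_{k+1,i}$ is the projection onto $[\alpha_{\min},A_{k+1}]$ of
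\begin{equation}\label{eq:bb}
\alpha^{BB1}_{k+1,i}=\frac{\|s_{k,i}\|^2}{\langle s_{k,i},g_{k,i}\rangle}\quad(k\mbox{ odd}),\qquad
\alpha^{BB2}_{k+1,i}=\frac{\langle s_{k,i},g_{k,i}\rangle}{\|g_{k,i}\|^2}\quad(k\mbox{ even}).
\end{equation}
The choice $A_k\equiv\alpha_{\max}$ gives the method as implemented in \cite{BPS}, and $A_k\equiv\infty$ removes the upper safeguard. Since BB2 is used at the odd iterations, we single out the condition
\begin{equation}\label{eq:B}
\sup\{\alpha_{k,i}:\ k\mbox{ odd},\ i=1,\dots,p\}<\infty .
\end{equation}

\begin{remark}\label{rem:bb2}
If $g=Qs$ with $Q$ symmetric, then $\langle s,g\rangle\le\|g\|^2/\lambda$, where $\lambda$ is the smallest modulus of a nonzero eigenvalue of $Q$. This is the argument of \cite[Proposition 5.1]{BPS}. In particular, sPALM satisfies (\ref{eq:B}) whenever $H$ is quadratic.
\end{remark}

\vskip 0.05in
We say that $\Psi$ has {\em KL exponent} $\theta\in[0,1)$ at a point $\bar z$ of its domain if there are $c,\kappa>0$ such that
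\begin{equation}\label{eq:kl}
\dist(0,\partial\Psi(z))\ge c\,(\Psi(z)-\Psi(\bar z))^\theta
\end{equation}
whenever $\|z-\bar z\|<\kappa$ and $0<\Psi(z)-\Psi(\bar z)<\kappa$. Every larger exponent is then also valid, and at a noncritical point every exponent is valid. A proper lower semicontinuous semi-algebraic function has some KL exponent at each point of its domain; see \cite{BDLS,ABRS}.

\section{Convergence analysis}\label{sec:conv}
We first record the parts of the analysis in \cite{BST,BPS} that do not need a fixed safeguard. Let $\Delta_k=z_{k+1}-z_k$.

\begin{lemma}\label{lem:basic}
Let Assumption~A hold and let $\{z_k\}$ be a bounded sequence generated by Algorithm~\ref{alg}. Then
\begin{description}
\item[C1)] $\Psi(z_k)-\Psi(z_{k+1})\ge\delta\|\Delta_k\|^2/(2\max_i\alpha_{k,i})$;
\item[C2)] $\dist(0,\partial\Psi(z_{k+1}))\le C\|\Delta_k\|$;
\item[C3)] $\Psi$ takes the value $\Psi_\infty:=\lim_k\Psi(z_k)$ at every limit point of $\{z_k\}$.
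\end{description}
\end{lemma}
\begin{proof}
Summing (\ref{eq:armijo}) over $i$ and using $\bar\alpha_{k,i}\le\alpha_{k,i}$ gives C1). By (A3) and the descent lemma, the step (\ref{eq:prox}) lowers $\Psi$ by at least $\frac12(1/\alpha-L)\|x_{k+1,i}-x_{k,i}\|^2$. Hence $\bar\alpha_{k,i}\ge\min\{\alpha_{\min},\rho(1-\delta)/L\}$. By the optimality conditions of (\ref{eq:prox}), the vector with blocks
$$\nabla_iH(z_{k+1})-\nabla_iH(z_k^{i-1})-(x_{k+1,i}-x_{k,i})/\bar\alpha_{k,i}$$
belongs to $\partial\Psi(z_{k+1})$. Together with (A2), this gives C2).

Let $z_{k_j+1}\to\bar z=(\bar x_1,\dots,\bar x_p)$. Compare $x_{k+1,i}$ with $\bar x_i$ in (\ref{eq:prox}). Since the iterates and $1/\bar\alpha_{k,i}$ are bounded, $f_i(x_{k+1,i})\le f_i(\bar x_i)+C\|x_{k+1,i}-\bar x_i\|$. Lower semicontinuity then yields $f_i(x_{k_j+1,i})\to f_i(\bar x_i)$, which proves C3).
\end{proof}

The next proof derives a rate for the objective values, in the manner of \cite{AB,FGP}, and then bounds the length on dyadic ranges of iterations.

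\begin{theorem}\label{thm:conv}
Let Assumption~A hold and let $\{z_k\}$ be a bounded sequence generated by Algorithm~\ref{alg}. Suppose that $\Psi$ has KL exponent $\theta\in(1/2,1)$ at every limit point, and that $A_k=O(k^a)$ with $a\ge0$. Then $\sum_k\|\Delta_k\|<\infty$ and $\{z_k\}$ converges to a critical point in each of the following cases:
\begin{description}
\item[i)] $a<a_1(\theta)$;
\item[ii)] $a<a_2(\theta)$ and (\ref{eq:B}) holds.
\end{description}
\end{theorem}
\begin{proof}
Let $r_k=\Psi(z_k)-\Psi_\infty$. If some $r_k$ vanishes, then by C1) and C2) the sequence stops at a critical point. Otherwise, cover the compact set of limit points by finitely many balls on which (\ref{eq:kl}) holds. By C2) and C3), $\|\Delta_k\|\ge c\,r_{k+1}^\theta$ for all large $k$.

Set $b=a$ in case i) and $b=0$ in case ii), so that $b<1$. By C1),
$$r_k-r_{k+1}\ge c\,k^{-b}r_{k+1}^{2\theta}\qquad\mbox{for all large odd }k.$$
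Summing over the odd $k$ in $[2^j,2^{j+1})$ gives $r_{2^j}\ge c\,2^{j(1-b)}r_{2^{j+1}}^{2\theta}$. Let $\gamma=(1-b)/(2\theta-1)$ and $t_j=2^{j\gamma}r_{2^j}$. Since $\gamma+1-b=2\theta\gamma$, the last inequality reads $t_{j+1}\le C\,t_j^{1/(2\theta)}$. As $2\theta>1$, the sequence $\{t_j\}$ is bounded. By C1) and the Cauchy-Schwarz inequality,
$$\sum_{2^j\le k<2^{j+1}}\|\Delta_k\|\le\Big(2^j\,\frac{2A_{2^{j+1}}}{\delta}\,r_{2^j}\Big)^{1/2}\le C\,2^{j(1+a-\gamma)/2}.$$
The right-hand side is summable in $j$ if $1+a<\gamma$. This is $a<a_1(\theta)$ for $b=a$, and $a<a_2(\theta)$ for $b=0$. The limit is critical by C2), C3) and the closedness of $\partial\Psi$.
\end{proof}

\begin{remark}\label{rem:crit}
Under Assumption~A and (\ref{eq:B}), every limit point of a bounded sequence is critical, even for $A_k\equiv\infty$. Indeed, C1) gives $\Delta_k\to0$ along odd $k$. Every limit point is thus the limit of some $z_{k_j+1}$ with $k_j$ odd, and C2) and C3) apply. What can fail in this setting is convergence to a single point.
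\end{remark}

\section{A problem on which sPALM does not converge}\label{sec:main}
The example has three parts. Two scalars $\xi,\eta$ carry all the block curvature of $H$. They vanish geometrically, so that BB2 equals one while BB1 blows up. Two planar vectors $v,w$ creep to the origin along a flat valley, and the alternation of short and long sweeps makes them spiral. Finally, a scalar $u$ is weakly attracted to a function of the direction of $v$, and the long steps let it follow that direction forever.

\subsection{The construction}
Fix $\theta\in(1/2,1)$ and let $m=1/(1-\theta)>2$, so that $a_2(\theta)=2/(m-2)$. Define
$$P_1=\begin{bmatrix}5&0\\0&7\end{bmatrix},\quad P_2=\begin{bmatrix}6&1\\1&6\end{bmatrix},\quad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad E_i(\alpha)=(I+\alpha P_i^2)^{-1}.$$
Both $P_i$ have eigenvalues $5$ and $7$. Hence $E_i(\alpha)$ is positive definite, $\|E_i(\alpha)\|\le1/26$ for $\alpha\ge1$, and $E_i(\alpha)\to0$ as $\alpha\to\infty$. Let
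$$M=I+(I-E_2(1))(I-E_1(1)),\qquad W=4(M+M^T)^{-1}.$$
The traceless parts of $E_1(1)$ and $E_2(1)$ are $\frac3{325}\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$ and $-\frac3{325}\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Their product gives the skew-symmetric part of $M$:
\begin{equation}\label{eq:M}
M=2W^{-1}-\sigma J,\qquad \sigma=(3/325)^2 .
\end{equation}
Since $\|M-2I\|\le2/26+1/26^2<0.08$, we have $\|W^{-1}-I\|<0.04$. Thus $R(w)=\langle w,Ww\rangle^{1/2}$ is a norm on $\R^2$, and both $\|w\|$ and $\|Ww\|$ lie between $0.97R(w)$ and $1.03R(w)$.

For $v,w\in\R^2$ and $u\in\R$ set
$$V(w)=\frac{R(w)^m}{m},\qquad \varphi(v)=\frac{\langle e_1,v\rangle^2}{\|v\|^2},\qquad T(v,u)=\frac{\varepsilon}2\|v\|^m(u-\varphi(v))^2,$$
where $e_1=(1,0)^T$, $\varepsilon=\sigma/(m2^{m+3})$ and $T(0,u)=0$. The function $T$ is continuously differentiable. From $0\le\varphi\le1$ and $\|\nabla\varphi(v)\|\le1/\|v\|$ we get
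\begin{equation}\label{eq:T}
\|\nabla_vT(v,u)\|\le\varepsilon m\|v\|^{m-1}\qquad\mbox{for }u\in[0,1].
\end{equation}
The two blocks are $x=(\hat x,\xi,u)\in\R^2\times\R\times\R$ and $y=(\hat y,\eta)\in\R^2\times\R$. Writing $v=P_1\hat x$ and $w=P_2\hat y$, we define
\begin{equation}\label{eq:ex}
\begin{aligned}
H(x,y)&=-\langle v,w\rangle+\tfrac12\xi^2-3\xi\eta+\tfrac12\eta^2,\\
f_1(x)&=\tfrac12\|v\|^2+T(v,u)+\tfrac32\xi^2,\qquad
f_2(y)=\tfrac12\|w\|^2+V(w)+\tfrac32\eta^2 .
\end{aligned}
\end{equation}
Therefore
$$\Psi=\Phi(v,u,w)+2\xi^2-3\xi\eta+2\eta^2,\qquad \Phi:=\tfrac12\|v-w\|^2+V(w)+T(v,u).$$

\begin{proposition}\label{prop:ex}
Problem (\ref{eq:ex}) satisfies Assumption~A, $H$ is quadratic and convex in each block, and $\Psi$ has KL exponent $\theta$ everywhere. The functions $f_1,f_2$ are semi-algebraic if $\theta$ is rational, and polynomial if $m$ is an even integer.
\end{proposition}
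\begin{proof}
The functions $f_1,f_2,\Psi$ are continuous and nonnegative, and $T=\frac\varepsilon2\|v\|^{m-4}(\|v\|^2u-\langle e_1,v\rangle^2)^2$. So only the exponent needs proof. Let $\zeta=(\hat x,\xi,\hat y,\eta)$. For fixed $u$, $\Psi$ is a sum of nonnegative functions of $\zeta$ that are homogeneous of degree $2$ or $m$. By Euler's identity, $\langle\zeta,\nabla_\zeta\Psi\rangle\ge2\Psi$. Hence critical points satisfy $\Psi=0$, that is, $\zeta=0$. For $0<\|\zeta\|\le1$ we have $\Psi\ge c\|\zeta\|^m$, and so $\|\nabla\Psi\|\ge2\Psi/\|\zeta\|\ge c\,\Psi^{1-1/m}$.
\end{proof}

\subsection{The spectral stepsizes}
In (\ref{eq:prox}) the variables $\xi$ and $\eta$ separate from the others, which lets us compute the stepsizes.

\begin{lemma}\label{lem:steps}
Apply sPALM to (\ref{eq:ex}) with $\eta_0\ne0$. Then no backtracking occurs, $\alpha_{k,i}\ge1$ for all $k$, and $\alpha_{k,i}=1$ for odd $k$. Moreover $|\xi_k|+|\eta_k|=O((9/16)^k)$, and for odd $k$
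\begin{equation}\label{eq:long}
\alpha_{k+1,i}\ge\min\{A_{k+1},\,c\,3^k\|s_{k,i}\|^2\},\qquad i=1,2.
\end{equation}
\end{lemma}
\begin{proof}
Consider the $x$ block with any stepsize $\alpha>0$. Since $H$ is affine in $(\hat x,u)$, the new pair minimizes $\Phi$ plus the proximal term. So $\Phi$ decreases by at least $1/(2\alpha)$ times the squared displacement of $(\hat x,u)$. The update of $\xi$ is
$$(1/\alpha+3)(\xi_{k+1}-\xi_k)=-(4\xi_k-3\eta_k),$$
and it lowers $2\xi^2-3\xi\eta+2\eta^2$ by exactly $(1/\alpha+1)(\xi_{k+1}-\xi_k)^2$. Hence (\ref{eq:armijo}) holds. The $y$ block is treated in the same way.

The only possibly nonzero entry of $g_{k,1}$ is $\xi_{k+1}-\xi_k$, and that of $g_{k,2}$ is $\eta_{k+1}-\eta_k$. Thus $\langle s_{k,i},g_{k,i}\rangle=\|g_{k,i}\|^2$. If this number vanishes, the next stepsize is $1$. Otherwise BB2 equals $1$ and BB1 equals $\|s_{k,i}\|^2/\|g_{k,i}\|^2\ge1$. So all stepsizes are at least $1$, with equality for $k=0$ and for odd $k$.

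With $\omega=4\alpha_{k,1}/(1+3\alpha_{k,1})$ and $\omega'=4\alpha_{k,2}/(1+3\alpha_{k,2})$, both in $[1,4/3)$, we have
$$\xi_{k+1}=\xi_k-\omega(\xi_k-\tfrac34\eta_k),\qquad\eta_{k+1}=\eta_k-\omega'(\eta_k-\tfrac34\xi_{k+1}).$$
For $k=0$ and for odd $k$ this reads $\xi_{k+1}=\frac34\eta_k$ and $\eta_{k+1}=\frac34\xi_{k+1}$. In particular $\xi_2\ne0$ and $g_{1,i}\ne0$. Now let $k\ge2$ be even with $\xi_k\ne0$, and put $\mu=1-\frac7{16}\omega\omega'\in(\frac29,\frac9{16}]$. Using $\eta_k=\frac34\xi_k$ we find
$$\xi_{k+1}=(1-\tfrac7{16}\omega)\xi_k,\quad\eta_{k+1}=\tfrac34\mu\xi_k,\quad\xi_{k+2}=\tfrac9{16}\mu\xi_k,\quad\eta_{k+2}=\tfrac9{16}\eta_{k+1}.$$
Hence $0<|\xi_{k+2}|\le(9/16)^2|\xi_k|$ and $\eta_{k+2}\ne\eta_{k+1}$. Also
$$\xi_{k+2}-\xi_{k+1}=\tfrac7{16}\big(\omega-1-\tfrac9{16}\omega\omega'\big)\xi_k\ne0,$$
because $\omega-1<\frac13<\frac9{16}$. By induction, $|\xi_k|+|\eta_k|=O((9/16)^k)$ and $0<\|g_{k,i}\|\le C(9/16)^k$ for all odd $k$. Since $(16/9)^2>3$, (\ref{eq:long}) follows.
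\end{proof}

\subsection{The spiral}
We use the abbreviations
$$R_k=R(w_k),\qquad q_k=\nabla V(w_k)=R_k^{m-2}Ww_k,\qquad \tau_k=\nabla_vT(v_k,u_k),$$
and $d_k=v_k-w_k$, $h_k=v_{k+1}-w_k$. The optimality conditions of (\ref{eq:prox}) in $\hat x$ and $\hat y$ are
$$v_{k+1}-v_k=-\alpha_{k,1}P_1^2(h_k+\tau_{k+1}),\qquad w_{k+1}-w_k=-\alpha_{k,2}P_2^2(q_{k+1}-d_{k+1}).$$
With $E=E_1(\alpha_{k,1})$ and $E'=E_2(\alpha_{k,2})$ they become
\begin{align}
v_{k+1}-v_k&=-(I-E)(d_k+\tau_{k+1}), & h_k&=Ed_k-(I-E)\tau_{k+1},\label{eq:v}\\
w_{k+1}-w_k&=-(I-E')(q_{k+1}-h_k), & d_{k+1}&=q_{k+1}-E'(q_{k+1}-h_k).\label{eq:w}
\end{align}
For $v_{k+1}\ne0$, the optimality condition in $u$ is
\begin{equation}\label{eq:u}
u_{k+1}=\frac{u_k+\lambda_k\varphi(v_{k+1})}{1+\lambda_k},\qquad\lambda_k=\varepsilon\,\alpha_{k,1}\|v_{k+1}\|^m .
\end{equation}
Given $\bar R>0$, consider the nonempty open set
$$\Omega=\big\{(x,y):\ 0<R(w)<\bar R,\ \ \|v-w-\nabla V(w)\|<\tfrac1{10}\|\nabla V(w)\|,\ \ 0<u<1\big\}.$$

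\begin{lemma}\label{lem:slow}
Let $\bar R$ be small enough, depending only on $m$, and apply sPALM to (\ref{eq:ex}) from $z_0\in\Omega$ with $\eta_0\neq0$. Then $z_k\in\Omega$ for all $k$, and
\begin{equation}\label{eq:slow}
\|\tau_{k+1}\|\le\tfrac\sigma8\|q_k\|,\qquad\|v_{k+1}-v_k\|\ge\tfrac12\|q_k\|,\qquad\|w_{k+1}-w_k+q_k\|\le\tfrac18\|q_k\|.
\end{equation}
Moreover, $R_k\asymp k^{-1/(m-2)}$ and $q_{k+1}=q_k+o(\|q_k\|)$ as $k\to\infty$.
\end{lemma}
\begin{proof}
Let $z_k\in\Omega$. In this proof the symbols $O$ and $o$ refer to $R_k\to0$, uniformly in $z_k$ and in the stepsizes. We have $\|q_k\|\asymp R_k^{m-1}$, so $\Phi(v_k,u_k,w_k)=O(R_k^m)$. Neither block update increases $\Phi$. Hence $\|h_k\|$ and $\|d_{k+1}\|$ are $O(R_k^{m/2})=o(R_k)$, and both $v_{k+1}$ and $w_{k+1}$ equal $w_k+o(R_k)$. By homogeneity, $q_{k+1}=q_k+o(\|q_k\|)$. For small $\bar R$ we therefore have
$$0<\|v_{k+1}\|\le2R_k,\qquad R_{k+1}\ge R_k/2,\qquad\|q_{k+1}-q_k\|\le0.01\|q_k\|.$$
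By (\ref{eq:u}), $u_{k+1}\in(0,1)$. Then (\ref{eq:T}) gives $\|\tau_{k+1}\|\le\sigma R_k^{m-1}/16\le\sigma\|q_k\|/8$.

By Lemma~\ref{lem:steps}, $\|E\|,\|E'\|\le1/26$. Since $0.9\|q_k\|\le\|d_k\|\le1.1\|q_k\|$, (\ref{eq:v}) gives the second bound in (\ref{eq:slow}) and $\|h_k\|\le0.05\|q_k\|$. So $q_{k+1}-h_k$ differs from $q_k$ by at most $0.06\|q_k\|$, and $\|E'(q_{k+1}-h_k)\|\le0.041\|q_k\|$. Now (\ref{eq:w}) gives the third bound in (\ref{eq:slow}) and $\|d_{k+1}-q_{k+1}\|<\|q_{k+1}\|/10$. Finally,
$$R_k^2-R_{k+1}^2=-2R_k^{2-m}\langle q_k,w_{k+1}-w_k\rangle+O(\|q_k\|^2)\asymp R_k^m .$$
Thus $z_{k+1}\in\Omega$. By the mean value theorem $R_{k+1}^{2-m}-R_k^{2-m}\asymp1$, and summation gives the rate of $R_k$.
\end{proof}

Let $\psi_k$ be the polar angle of $w_k$, chosen so that $|\psi_{k+1}-\psi_k|\le\pi$.

\begin{lemma}\label{lem:spiral}
In the setting of Lemma~\ref{lem:slow}, suppose that $A_k\to\infty$. Then $|\psi_{k+1}-\psi_k|\le C/k$ and, for all large $k$,
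$$\alpha_{k,i}\ge\min\{A_k,2^k\}\quad(k\mbox{ even}),\qquad\qquad\psi_{k+2}-\psi_k\ge c/k\quad(k\mbox{ odd}).$$
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:slow}, $\|w_{k+1}-w_k\|/\|w_k\|\asymp R_k^{m-2}\asymp1/k$, which gives the first claim. By (\ref{eq:slow}), $\|s_{k,i}\|\ge\|q_k\|/14\ge c\,k^{-(m-1)/(m-2)}$. The bound on $\alpha_{k,i}$ then follows from (\ref{eq:long}). In particular, $E$ and $E'$ tend to zero along the even iterations.

Let $k$ be odd. Equation (\ref{eq:w}) at iteration $k-1$ gives $d_k=q_k+o(\|q_k\|)$. At iteration $k$ both stepsizes equal $1$, and iteration $k+1$ is even. Hence (\ref{eq:v}) and (\ref{eq:w}) yield
\begin{align*}
w_{k+1}-w_k&=-(I-E_2(1))(I-E_1(1))(q_k+\tau_{k+1})+o(\|q_k\|),\\
w_{k+2}-w_{k+1}&=-(q_k+\tau_{k+2})+o(\|q_k\|).
\end{align*}
Adding these and using (\ref{eq:slow}), we obtain
$$\|w_{k+2}-w_k+Mq_k\|\le(\sigma/4+o(1))\|q_k\| .$$
By (\ref{eq:M}), $-Mq_k=R_k^{m-2}(-2w_k+\sigma JWw_k)$, so that $\langle Jw_k,-Mq_k\rangle=\sigma R_k^m$. Since $\|w_k\|\,\|q_k\|\le1.07R_k^m$, for large odd $k$ we have
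$$\|w_k\|\,\|w_{k+2}\|\sin(\psi_{k+2}-\psi_k)=\langle Jw_k,w_{k+2}-w_k\rangle\ge\tfrac\sigma2R_k^m .$$
As $\psi_{k+2}-\psi_k\to0$, it follows that $\psi_{k+2}-\psi_k\ge cR_k^{m-2}\ge c/k$.
\end{proof}

\subsection{Failure of convergence}
Problem (\ref{eq:ex}) satisfies (\ref{eq:B}). The next theorem thus shows that the exponent in Theorem~\ref{thm:conv}~ii) cannot be improved.

\begin{theorem}\label{thm:main}
Let $\theta\in(1/2,1)$ and suppose that $K:=\limsup_kA_k\,k^{-a_2(\theta)}>0$. Apply sPALM, with any $\rho$, $\delta$ and $\alpha_{\min}$ allowed in Algorithm~\ref{alg}, to problem (\ref{eq:ex}). For every $z_0$ in the open set $\Omega\cap\{\eta\ne0\}$, with $\bar R$ as in Lemma~\ref{lem:slow}, no backtracking occurs and $\{z_k\}$ is bounded but does not converge. If $K=\infty$, the set of limit points is the segment $\{\hat x=\hat y=0,\ \xi=\eta=0,\ 0\le u\le1\}$.
\end{theorem}
\begin{proof}
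By Lemmas~\ref{lem:steps} and~\ref{lem:slow}, $u_k\in(0,1)$ and all other variables tend to zero. Also $A_k\to\infty$, so Lemma~\ref{lem:spiral} applies. Let $a=a_2(\theta)$. Since $v_k=w_k+o(R_k)$ and $m/(m-2)=1+a$, we have $\varphi(v_k)=\cos^2\psi_k+o(1)$ and
\begin{equation}\label{eq:gain}
\lambda_k\ge c\min\{A_k,2^k\}\,k^{-1-a}\qquad\mbox{for large even }k.
\end{equation}

Fix $t\in[0,1]$ and $\nu>0$. By Lemma~\ref{lem:spiral} there is an integer $N$ such that $\psi_{Nn}-\psi_n\ge\pi$ for all large $n$. The increments of $\psi_k$ tend to zero, so there is $n'\in[n,Nn]$ with $\cos^2\psi_{n'}=t+o(1)$. As the increments are $O(1/k)$, there is $\mu>0$, independent of $n$, such that for large $n$
$$|\varphi(v_k)-t|\le\nu\qquad\mbox{for }n'\le k\le n'':=\lfloor(1+\mu)n'\rfloor .$$
Let $b_k=\max\{|u_k-t|-\nu,0\}$. By (\ref{eq:u}), $b_{k+1}\le b_k/(1+\lambda_k)$ for $n'\le k<n''$. This range contains at least $cn$ even indices, all between $n$ and $Cn$. Using (\ref{eq:gain}), the monotonicity of $A_k$ and $\prod(1+\lambda_k)\ge1+\sum\lambda_k$, we get
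\begin{equation}\label{eq:track}
b_{n''}\le\frac{b_{n'}}{1+c\min\{A_n,2^n\}\,n^{-a}}
\end{equation}
with $c$ independent of $n$. Let $n\to\infty$ along a subsequence on which $\min\{A_n,2^n\}n^{-a}\to K$.

Suppose that $u_k\to u^*$. Choose $t\in\{0,1\}$ with $|u^*-t|\ge1/2$, and $\nu=1/4$. Then $b_k$ has a positive limit, which contradicts (\ref{eq:track}). If $K=\infty$, then (\ref{eq:track}) gives $\liminf_k|u_k-t|\le\nu$ for every $t$ and $\nu$. So every $t\in[0,1]$ is a limit point of $\{u_k\}$.
\end{proof}

We can now characterize the admissible safeguards.

\begin{theorem}\label{thm:iff}
Fix the parameters $\rho,\delta,\alpha_{\min}$ and the nondecreasing sequence $\{A_k\}$ of Algorithm~\ref{alg}. The following statements are equivalent.
\begin{description}
\item[i)] $\log A_k=o(\log k)$.
\item[ii)] For every semi-algebraic problem (\ref{eq:pb}) satisfying Assumption~A and every choice of trial stepsizes, bounded sequences generated by Algorithm~\ref{alg} have finite length and converge to a critical point.
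\item[iii)] For every two-block problem satisfying Assumption~A, with $H$ quadratic and $f_1,f_2$ polynomial, bounded sequences generated by sPALM converge.
\end{description}
\end{theorem}
\begin{proof}
Assume i). Cover the limit points of a bounded sequence by finitely many open balls on which (\ref{eq:kl}) holds, each centered at a limit point and with its own exponent. By C3), any $\theta\in(1/2,1)$ above these exponents is valid at all limit points. Since $A_k=O(k^a)$ for every $a>0$, Theorem~\ref{thm:conv}~i) gives ii). Clearly ii) implies iii).

If i) fails, choose an even integer $m\ge4$ with $2/(m-2)<\limsup_k\log A_k/\log k$, and let $\theta=1-1/m$. Then $K=\infty$, and iii) fails by Proposition~\ref{prop:ex} and Theorem~\ref{thm:main}.
\end{proof}

\section{Arbitrary trial stepsizes}\label{sec:three}
Without (\ref{eq:B}), convergence can fail already at the smaller exponent $a_1(\theta)$. The reason is that a long step can act almost as a reflection, and (\ref{eq:armijo}) accepts it although it barely lowers $\Psi$. The limiting iteration is related to the energy-preserving scheme of Itoh and Abe \cite{IA}. The coupling through the sum of the variables is the one used in \cite{SY} to slow down cyclic coordinate descent.

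Fix $\theta\in(2/3,1)$ and let $m=1/(1-\theta)>3$, so that $a_1(\theta)=1/(m-1)$. Let ${\bf 1}=(1,1,1)^T$ and let $\Pi$ be the orthogonal projector onto ${\bf 1}^\perp$. For $z=(x_1,x_2,x_3)\in\R^3$ set
$$\ell(z)=\langle{\bf 1},z\rangle,\qquad t(z)=\frac{\|\Pi z\|^2-1}{\|\Pi z\|^2+1},\qquad U(z)=|t(z)|^m,$$
\begin{equation}\label{eq:ex3}
f_i(x_i)=\tfrac14x_i^2,\qquad H(z)=\tfrac12\ell(z)^2+U(z)-\tfrac14\|z\|^2 .
\end{equation}
Then $\Psi=\frac12\ell^2+U$ vanishes exactly on the unit circle $\Gamma$ of ${\bf 1}^\perp$. It is semi-algebraic if $\theta$ is rational.

\begin{theorem}\label{thm:three}
Let $\theta\in(2/3,1)$. The three-block problem (\ref{eq:ex3}) satisfies Assumption~A and has KL exponent $\theta$ everywhere. There are a constant $C_0\ge1$ and a nonempty open set of starting points with the following property. For $A_k=C_0(k+1)^{a_1(\theta)}$, the trial stepsizes $\alpha_{k,i}=\Psi(z_k)^{-1/m}$ lie in $[1,A_k]$ and are always accepted, the sequence $\{z_k\}$ is bounded, and its set of limit points is $\Gamma$.
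\end{theorem}
\begin{proof}
The Hessian of $H$ is bounded, so Assumption~A holds. The gradient $G=(G_1,G_2,G_3)^T=\nabla U(z)$ is a multiple of $\Pi z$. Hence $G_1+G_2+G_3=0$ and $\|\nabla\Psi\|^2=3\ell^2+\|G\|^2$. Near $\Gamma$ we have $\|G\|\asymp|t|^{m-1}$, which gives $\|\nabla\Psi\|\ge c\,\Psi^{1-1/m}$. The only other critical point is $z=0$. It is nondegenerate and so has exponent $1/2$.

Define the following functions of $z$:
$$r=\Psi^{1/m},\qquad\omega=\frac2{1+2r},\qquad\mu=\omega-1,\qquad\bar\ell=-\frac{\omega(\mu^2G_1-\mu G_2+G_3)}{1+\mu^3}.$$
Below, $O$ and $o$ refer to $r\to0$. Since $|t|\le r$, we have $G=O(r^{m-1})$ and $\bar\ell=2G_2+O(r^m)$. Let $\nu=\frac12\min\{1,m-3\}$ and, for a small $\bar r>0$,
$$\Theta=\{z:\ t>0,\ \ r<\bar r,\ \ |\ell-\bar\ell|<r^{m-1+\nu}\}.$$
This set is open. It is nonempty, because $t$ and $G$ depend only on $\Pi z$ and we may take $t>0$ small and $\ell=2G_2$. On $\Theta$ we have $\ell=O(r^{m-1})$. Hence $t=r(1+o(1))$, and $G$ is a positive multiple of $\Pi z$ with $\|G\|\asymp r^{m-1}$.

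We show that $\Theta$ is invariant. Let $z_k\in\Theta$, and evaluate $r,\omega,\mu,G$ at $z_k$. With $\alpha=1/r$, the solution of (\ref{eq:prox}) is given by $s_{k,i}=-\omega\nabla_i\Psi(z_k^{i-1})$. Successively for $i=1,2,3$ this gives $s_{k,i}=O(r^{m-1})$. So $t$ remains positive and $\nabla^2U=O(r^{m-2})=o(r)$ along the sweep. By Taylor's formula,
\begin{equation}\label{eq:diss}
\Psi(z_k^{i-1})-\Psi(z_k^i)=\Big(\frac1\omega-\frac12+o(r)\Big)s_{k,i}^2=(r+o(r))\,s_{k,i}^2 .
\end{equation}
Thus (\ref{eq:armijo}) holds, and $0\le r-r(z_{k+1})=O(r^m)$. Furthermore,
\begin{equation}\label{eq:ell}
\ell(z_k^i)=\ell(z_k^{i-1})+s_{k,i}=-\mu\,\ell(z_k^{i-1})-\omega G_i+O(r^{2m-3}).
\end{equation}
The sweep changes $G$ by $O(r^{2m-3})$ and $r$ by $O(r^m)$, so it changes $\bar\ell$ by $O(r^{2m-3})$. Applying (\ref{eq:ell}) three times, we obtain
$$(\ell-\bar\ell)(z_{k+1})=-\mu^3(\ell-\bar\ell)(z_k)+O(r^{2m-3}).$$
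Now $0<\mu^3\le1-2r$ and $2m-3>m+\nu$. For small $\bar r$ it follows that
$$|(\ell-\bar\ell)(z_{k+1})|\le(1-r)\,r^{m-1+\nu}<r(z_{k+1})^{m-1+\nu},$$
and so $z_{k+1}\in\Theta$.

Up to errors $O(r^{m-1+\nu})$, (\ref{eq:ell}) shows that $\ell$ takes the values $2G_2$, $2G_3$, $2G_1$, $2G_2$ at $z_k^0,\dots,z_k^3$. Taking differences,
\begin{equation}\label{eq:prec}
\Delta_k=2\,{\bf 1}\times G+O(r^{m-1+\nu}),
\end{equation}
where $\times$ is the cross product. Write $r_k=r(z_k)$. Then $\|\Delta_k\|\asymp r_k^{m-1}$, and (\ref{eq:diss}) gives $r_k-r_{k+1}\asymp r_k^m$. Hence $r_{k+1}^{1-m}-r_k^{1-m}\asymp1$. For $z_0$ in an open set with compact closure in $\Theta$, we conclude that $1/r_k\asymp(k+1)^{1/(m-1)}$ uniformly, which provides $C_0$. In particular $z_k$ approaches $\Gamma$. By (\ref{eq:prec}), the angle of $\Pi z_k$ around the axis ${\bf 1}$ increases at each iteration by an amount $\asymp r_k^{m-1}\asymp1/(k+1)$. These increments tend to zero and their sum diverges, so every point of $\Gamma$ is a limit point.
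\end{proof}

\section{Application to Dictionary Learning}\label{sec:dl}
The matrix DL problem has the form (\ref{eq:pb}) with $H(D,X)=\|Y-DX\|_F^2$. The terms $f_i$ are the indicator functions of the matrices $D$ with unit columns and of the matrices $X$ with a prescribed maximum number of nonzeros per column. In the tensor-train formulation of \cite{BPS}, $D$ is replaced by a product of cores, whose unfoldings have orthonormal or unit columns.

\begin{corollary}
Let $\{z_k\}$ be a bounded sequence generated by sPALM on the matrix or the tensor-train DL problem.
\begin{description}
\item[i)] If $\log A_k=o(\log k)$, then $\{z_k\}$ has finite length and converges to a critical point.
\item[ii)] In the matrix case, suppose that the nonzero singular values of $D_k$ and $X_k$ are bounded away from zero. Then all limit points are critical, whatever $\{A_k\}$. If $\Psi$ has KL exponent $\theta\in(1/2,1)$ at these points and $A_k=O(k^a)$ with $0\le a<a_2(\theta)$, the conclusion of i) holds.
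\end{description}
\end{corollary}
\begin{proof}
The constraint sets are closed and semi-algebraic, and $H$ is a nonnegative polynomial that is quadratic in each block. So Assumption~A holds along bounded sequences, and i) follows from Theorem~\ref{thm:iff}. In the matrix case the block Hessians are $2I\otimes D^TD$ and $2XX^T\otimes I$. Under the hypothesis of ii), Remark~\ref{rem:bb2} gives (\ref{eq:B}), and we apply Remark~\ref{rem:crit} and Theorem~\ref{thm:conv}~ii).
\end{proof}

\section{Conclusions}\label{sec:end}
Among nondecreasing safeguards, the subpolynomial ones are exactly those that preserve the convergence theorem of sPALM for bounded sequences on semi-algebraic problems. Bounded BB2 stepsizes keep all limit points critical and raise the guaranteed growth exponent from $a_1(\theta)$ to $a_2(\theta)$, but they do not make the safeguard redundant, even when $H$ is quadratic.

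Two questions remain open. We do not know whether $a_1(\theta)$ is sharp for two blocks or for $\theta\le2/3$. Also, our examples are not DL problems, and the special structure of DL might allow faster growth than the general theory does.

\begin{thebibliography}{99}
\bibitem{AMA} {\sc P.-A. Absil, R. Mahony, and B. Andrews}, {\em Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp.~531--547.
\bibitem{AB} {\sc H. Attouch and J. Bolte}, {\em On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program., 116 (2009), pp.~5--16.
\bibitem{ABRS} {\sc H. Attouch, J. Bolte, P. Redont, and A. Soubeyran}, {\em Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka-\L{}ojasiewicz inequality}, Math. Oper. Res., 35 (2010), pp.~438--457.
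\bibitem{ABS} {\sc H. Attouch, J. Bolte, and B. F. Svaiter}, {\em Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods}, Math. Program., 137 (2013), pp.~91--129.
\bibitem{BB} {\sc J. Barzilai and J. M. Borwein}, {\em Two-point step size gradient methods}, IMA J. Numer. Anal., 8 (1988), pp.~141--148.
\bibitem{BDLS} {\sc J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota}, {\em Clarke subgradients of stratifiable functions}, SIAM J. Optim., 18 (2007), pp.~556--572.
\bibitem{BP} {\sc J. Bolte and E. Pauwels}, {\em Curiosities and counterexamples in smooth convex optimization}, arXiv:2001.07999, 2020.
\bibitem{BST} {\sc J. Bolte, S. Sabach, and M. Teboulle}, {\em Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Math. Program., 146 (2014), pp.~459--494.
\bibitem{BPS} {\sc D. Brandoni, M. Porcelli, and V. Simoncini}, {\em A spectral PALM algorithm for matrix and tensor-train based Dictionary Learning}, arXiv preprint, 2021.
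\bibitem{FGP} {\sc P. Frankel, G. Garrigos, and J. Peypouquet}, {\em Splitting methods with variable metric for K\L{} functions and general convergence rates}, arXiv:1405.1357, 2014.
\bibitem{IA} {\sc T. Itoh and K. Abe}, {\em Hamiltonian-conserving discrete canonical equations based on variational difference quotients}, J. Comput. Phys., 76 (1988), pp.~85--102.
\bibitem{JW} {\sc X. Jia and K. Wang}, {\em Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka-\L{}ojasiewicz property}, arXiv:2612.50481.
\bibitem{Powell} {\sc M. J. D. Powell}, {\em On search directions for minimization algorithms}, Math. Program., 4 (1973), pp.~193--201.
\bibitem{SY} {\sc R. Sun and Y. Ye}, {\em Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version}, Math. Program., 185 (2021), pp.~487--520.
\bibitem{Tao} {\sc M. Tao}, {\em Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods}, arXiv:2608.20859, 2026.
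\bibitem{Yang} {\sc W. Yang}, {\em Randomized block and parallel proximal linearization without mandatory sweeps}, arXiv:2612.27491, 2026.
\end{thebibliography}

\end{document}
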